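\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}

\title{The Size of the ReLU Transition Graph:\\
the Exact Order of the Gap to the Product Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of the ReLU Transition Graph (RTG) are the linear regions of a ReLU network. With $d$ inputs and $L$ hidden layers of width $n$, there are at most $\Phi(n)^L$ of them, where $\Phi(n)=\sum_{i\le d}\binom ni$. For wide networks this product bound is the best published upper bound, and for $d=1$ it is attained. We prove that for every fixed $d\ge2$ and all large $n$ the maximum is
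\[
\Phi(n)^L\exp\bigl(-\Theta_d((L-1)/n)\bigr),
\]
uniformly in $L$. Thus the product bound is asymptotically sharp if and only if $L=o(n)$, and at greater depths it is too large by an exponential factor. The upper bound also holds with arbitrary skip connections. It comes from an obstruction in a single layer: a one-hidden-layer map $\R^d\to\R^d$ fails to have a regular zero in order $n^{d-1}$ of its possible cells. A multiscale construction shows that this order is optimal.
\end{abstract}

\section{Introduction}

A ReLU network cuts its input space into convex pieces, one for each activation pattern, and is affine on each piece. The number of pieces is a standard measure of what depth adds to expressivity~\cite{pascanu,montufar14,raghu}. A layer of $n$ neurons can cut each existing piece into at most $\Phi(n)=\sum_{i=0}^d\binom ni$ parts~\cite{zaslavsky}. Multiplying over the layers gives the \emph{product bound}. The difficulty is that the same neurons must cut all the existing pieces at once, and the product bound ignores this.

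Dhayalkar~\cite{dhayalkar} organized the pieces into the \textbf{ReLU Transition Graph} (RTG), whose edges join adjacent regions. The first theorem of that paper bounds the number of nodes by way of the product bound. Here we sharpen that theorem by determining, up to a constant factor, how much each layer must lose against the product bound.

We make three contributions. First, we show that in every dimension $d\ge2$ a wide layer followed by another layer loses a fraction of order at least $1/n$ (Theorem~2). Second, we construct layers that lose only a fraction $O(1/n)$ (Theorem~3). The best published constructions lose a constant fraction in each layer.

Third, we combine the two into matching bounds on the size of the RTG for all depths and for unequal widths (Theorem~1). They locate the depth at which the product bound stops being accurate: it is of the order of the width (Corollary~1).

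\section{Related Work}

We review the known bounds and then name the sources of our tools.

\paragraph{The Transition Graph:}
Theorem~1 of~\cite{dhayalkar} states that $|V|\le\sum_{i=0}^d\binom ni^L$. Its proof establishes $|V|\le\Phi(n)^L$ and then uses an inequality in the wrong direction. The stated form is false: for $d=2$, $n=6$, $L=2$ it gives $262$, whereas \cite[Theorem~8]{serra} produces $352$ regions. We therefore take $\Phi(n)^L$ as the bound to improve. Gaines and Bi~\cite{gaines} later proved that for almost all weights the graph has average degree at most $2d$ and diameter at most $(n+1)^L$.

\paragraph{Upper Bounds on Region Counts:}
The product bound is due to Raghu et al.~\cite{raghu} and Mont\'ufar~\cite{montufar17}. It was refined by Serra et al.~\cite{serra} and then by activation histogram methods~\cite{hinzgeer,xie,hinz}. These refinements gain from regions in which fewer than $d$ neurons of a layer are active. Wide layers need not have such regions, and for widths at least $2d$ the bound of~\cite{serra} equals the product bound. Our obstruction applies even when the layer has full rank on every region.

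\paragraph{Lower Bounds via Folding:}
Pascanu et al.~\cite{pascanu} and Mont\'ufar et al.~\cite{montufar14} obtain many regions by composing layers that map many cells onto a common set. We use the same composition principle. Serra et al.~\cite{serra} reach $(\lfloor n/d\rfloor+1)^d$ such cells per layer for $n\ge3d$. This equals $\Phi(n)$ when $d=1$, but in general its ratio to $\Phi(n)$ tends to $d!/d^d$.

\paragraph{Counting Equilibria:}
Pals et al.~\cite{pals} find all fixed points of a rank-$d$ ReLU recurrent network by solving one linear system in each of at most $\Phi(n)$ cells. Our results determine the order of the least possible shortfall from that count. The use of two moment curves in our construction is in the spirit of von Stengel's games with many equilibria~\cite{stengel}.

\paragraph{Tools from Discrete Geometry:}
We use the second selection lemma of Alon, B\'ar\'any, F\"uredi and Kleitman~\cite{abfk} and the Poincar\'e--Miranda theorem~\cite{miranda}. Both are stated where they are applied. The corner count in Lemma~1 is a form of polyhedral Morse theory~\cite{banchoff}. Charging faces to the minima of cells is a classical technique, see for example Clarkson~\cite{clarkson}. The pattern count in Appendix~A.1 follows the induction behind Pajor's lemma~\cite{pajor}.

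\section{Preliminaries and Definitions}

We study fully connected ReLU networks with biases, input space $\R^d$, and hidden widths $n_1,\dots,n_L$. The dimension $d$ is fixed, and constants in asymptotic notation may depend on it. A network has \emph{skip connections} if each pre-activation may be any affine function of the input and of the outputs of all earlier layers.

\subsection{Definition 1: RTG Size}
The activation pattern of an input records which hidden neurons have positive pre-activation. Following~\cite{dhayalkar}, the RTG $G=(V,E)$ has one node for each pattern that occurs, and two nodes are adjacent when their regions share a $(d-1)$-dimensional boundary. We write $R_d(n_1,\dots,n_L)$ for the maximum of $|V|$ over all weights and biases.

\subsection{Definition 2: Layer Map}
A \emph{layer map} of width $n$ is a function $g:\R^d\to\R^e$ of the form
\[
g(x)=A(x)+\sum_{i=1}^n v_i\,|z_i(x)|,
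\]
where $A:\R^d\to\R^e$ and $z_i:\R^d\to\R$ are affine and $v_i\in\R^e$. Since $\relu(z)=(z+|z|)/2$, these are the one-hidden-layer networks with a skip connection.

We call $g$ \emph{generic} if all its coefficients are algebraically independent over $\mathbb Q$. Generic maps are dense, and their hyperplanes $H_i=\{z_i=0\}$ are in general position. For an index set $J$ we put $H_J=\bigcap_{j\in J}H_j$ and $v_J=(v_j)_{j\in J}$.

\subsection{Definition 3: Faces, Cells and Regular Zeros}
A \emph{face} is a nonempty set obtained by prescribing the sign ($+$, $0$ or $-$) of every $z_i$. We write $J(F)$ for the set of indices with sign $0$ on $F$. A \emph{cell} is a face with $J(F)=\emptyset$. A generic map has exactly $\Phi(n)$ cells~\cite{zaslavsky}. For a generic map and $j\in J(F)$, changing the $j$th sign to $+$ or $-$ gives two faces $F^+$ and $F^-$, the \emph{sides of $F$ at $j$}.

When $e=d$, a \emph{regular zero} of $g$ is a zero lying in a cell on which the linear part of $g$ is invertible. A cell contains at most one regular zero, and regular zeros persist under small changes of the coefficients.

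\subsection{Definition 4: Vacant Faces}
A face $F$ is \emph{occupied} if $g(F)$ meets $\spn(v_{J(F)})$, and \emph{vacant} otherwise. In particular, a cell is vacant when it contains no zero of $g$. We write $B(g)$ for the number of vacant cells and $B_J(g)$ for the number of vacant faces with $J(F)=J$. A line $H_T$, where $|T|=d-1$, is \emph{clean} if $B_T(g)=0$.

\section{Theoretical Framework}

We begin with the bound on RTG size. We then state the three lemmas behind its upper half, followed by the two single-layer theorems from which it is deduced.

\subsection{Theorem 1: Two-Sided RTG Size Bound}
For every $d\ge2$ there are constants $0<c\le C$ and $n_*\ge d$ such that, for all $L\ge1$, all $n_1,\dots,n_{L-1}\ge n_*$ and all $n_L\ge d$,
\[
\exp\Bigl(-C\sum_{l=1}^{L-1}\frac1{n_l}\Bigr)
\;\le\;\frac{R_d(n_1,\dots,n_L)}{\prod_{l=1}^L\Phi(n_l)}\;\le\;
\exp\Bigl(-c\sum_{l=1}^{L-1}\frac1{n_l}\Bigr).
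\]
The upper bound remains true for networks with skip connections. The proof is in Appendix~A.1.

The hypothesis $d\ge2$ is necessary, since for $d=1$ and widths at least $3$ the ratio equals $1$~\cite{serra}. The lower bound uses no skip connections, so adding them does not change the order of the loss.

\subsection{Corollary 1: The Depth Threshold}
Fix $d\ge2$, let all widths equal $n\to\infty$, and let $L=L(n)$. Then $R_d(n,\dots,n)/\Phi(n)^L$ tends to $1$ if and only if $L/n\to0$, and it tends to $0$ if and only if $L/n\to\infty$.

This is immediate from Theorem~1, in which both sums equal $(L-1)/n$.

\subsection{Lemma 1: Planar Vacancy Lemma}
Let $g:\R^2\to\R^2$ be a generic layer map of width $m\ge3$. Suppose that $U$ of its lines are not clean and $W$ of its unbounded cells are vacant. Let $H_k$ be a clean line, and let $\phi_0$ be a nonzero linear form with $\phi_0(v_k)=0$. Then every linear form $\phi$ sufficiently close to $\phi_0$ satisfies
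\[
B(\phi\circ g)\ \ge\ \frac m2-6-4U-5W .
\]
The proof is in Appendix~A.2.

A clean line forces $\phi\circ g$ to have almost equally many convex and concave creases. Crossings of unlike creases then outnumber crossings of like creases by about $m/2$. An Euler-type identity converts this surplus into vacant cells, up to a term at infinity that is controlled by $U$ and $W$.

\subsection{Lemma 2: Descent from Faces to Cells}
Let $0\le r\le d-1$, and let $g:\R^d\to\R^{r+1}$ be a generic layer map of width $n\ge d$. Write $\bar v_j\in\R^r$ for the first $r$ coordinates of $v_j$. Then for every $o\in\R^r$,
\[
\sum_{\substack{|J|=r\\ o\in\inter\cone(\bar v_J)}}B_J(g)\ \le\ 2d^r\,B(g).
\]
The proof is in Appendix~A.3.

This lemma carries the planar obstruction to higher dimensions. Each vacant face borders a vacant cell, but one cell can have very many faces, so direct charging fails. We instead release the hyperplanes in $J$ one at a time, in an order chosen so that each step is at most $d$-to-one.

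\subsection{Lemma 3: Cone Selection}
For $r\ge1$ and $\varepsilon>0$ there is $\varepsilon'>0$ such that the following holds for all large $n$. Let $y_1,\dots,y_n\in\R^r$ have algebraically independent coordinates, and let $\mathcal J$ be a family of at least $\varepsilon n^r$ index sets of size $r$. Then some $o\in\R^r$ lies in $\inter\cone(y_J)$ for at least $\varepsilon'n^r$ sets $J\in\mathcal J$.

This is a conic form of the second selection lemma~\cite{abfk}, from which we derive it in Appendix~A.4.

\subsection{Theorem 2: Every Wide Layer Wastes Cells}
For every $d\ge2$ there is $c_1>0$ such that, for all large $n$, every layer map $\R^d\to\R^d$ of width $n$ has at most
\[
\Phi(n)-c_1n^{d-1}
\]
regular zeros. The proof is in Appendix~A.5.

For the next layer to cut a cell into the full number of parts, every $d$ of its neurons must vanish together in that cell. Theorem~2 limits the number of cells in which this can happen.

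\subsection{Theorem 3: A Layer with Optimal Order of Waste}
For every $d\ge2$ there is $C_1$ such that, for all large $n$, some map $g(x)=\sum_{i=1}^n v_i\relu(z_i(x))$ from $\R^d$ to $\R^d$ has at least
\[
\Phi(n)-C_1n^{d-1}
\]
regular zeros. The proof is in Appendix~A.6.

We read the input as a monic polynomial and arrange that $g$ is a positive combination of the values of a zigzag curve at $d$ roots. The direction and amplitude of the zigzag vary on dyadic scales, so that the roots rarely disturb one another.

Theorems~2 and~3 also apply to the rank-$d$ recurrent dynamics $\dot x=-x+\sum_iv_i\relu(z_i(x))$ of~\cite{pals}. The largest number of equilibria that are regular zeros is $\Phi(n)-\Theta(n^{d-1})$. For the lower bound, note that $-x/\rho+g(x)$ is a small perturbation of $g$ when $\rho$ is large.

\section{Comparison with Earlier Bounds}

Table~\ref{tab} lists the bounds for fixed $d\ge2$ and large constant width. On the logarithmic scale, the gap between the upper and lower bounds shrinks from order $L$ to $O(L/n)$, and both bounds improve.

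\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Lower bound & Upper bound\\
\midrule
Dhayalkar~\cite{dhayalkar}, corrected & none & $1$\\
Serra et al.~\cite{serra} & $\bigl(d!/d^d+O(1/n)\bigr)^{L-1}$ & $1$\\
Theorem 1 & $e^{-C(L-1)/n}$ & $e^{-c(L-1)/n}$\\
\bottomrule
\end{tabular}
\caption{Bounds on $R_d(n,\dots,n)/\Phi(n)^L$.}
\label{tab}
\end{table}

\section{Conclusion}

From two inputs onward, consecutive wide ReLU layers cannot both cut as efficiently as a single hyperplane arrangement. The unavoidable relative loss has order exactly $1/n$ per layer. The largest RTG therefore has size asymptotic to the product bound while the depth is small compared with the width, and falls exponentially below it afterwards.

\section{Limitations}

We do not determine the best constants $c$ and $C$, and our results do not cover widths comparable to $d$. The construction uses weights of very different magnitudes, so it describes the capacity of the architecture and not the behavior of trained networks. As in~\cite{dhayalkar}, regions are counted by activation pattern. The work is theoretical and contains no experiments.

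\appendix
\section{Appendix}

\subsection*{A.1 Proof of Theorem 1: Two-Sided RTG Size Bound}

We use Theorems~2 and~3, whose proofs do not depend on this one.

\paragraph{Lower bound.}
We have $R_d(n_L)=\Phi(n_L)$. Suppose that a network with $d$ inputs and widths $n_2,\dots,n_L$ has distinct patterns at the points $y_1,\dots,y_M$. Take $g$ of width $n_1$ from Theorem~3. Each cell containing a regular zero is mapped onto a neighborhood of $0$. For large $\rho$, the map $\rho g$ therefore takes all the values $y_1,\dots,y_M$ in each such cell.

Feed $\rho g$ into the network, absorbing the output weights of $g$ into the next layer. This gives
\[
R_d(n_1,\dots,n_L)\ge\bigl(\Phi(n_1)-C_1n_1^{d-1}\bigr)R_d(n_2,\dots,n_L).
\]
The first factor is at least $\Phi(n_1)e^{-C/n_1}$ for suitable $C$ and all large $n_1$. The lower bound follows by induction.

\paragraph{Upper bound for two layers.}
Let $y_1,\dots,y_m$ be affine functions on a convex set $X$. The number of sign vectors in $\{\pm\}^m$ that they realize on $X$ is at most
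\begin{equation}\label{pajor}
\#\bigl\{I\subseteq\{1,\dots,m\}:\ \text{some } x\in X \text{ has } y_i(x)=0\text{ for all }i\in I\bigr\}.
\end{equation}
Indeed, if a sign vector of $y_1,\dots,y_{m-1}$ extends in both ways, then by convexity it is realized on $X\cap\{y_m=0\}$. Induction on $m$, applied to $X$ and to $X\cap\{y_m=0\}$, gives the claim.

Now consider two layers of widths $n\ge n_*$ and $m\ge d$, with skip connections. The second-layer pre-activations form a layer map $y:\R^d\to\R^m$. Pick one input for each activation pattern. Lower the second-layer biases slightly, and then lower the first-layer biases by a much smaller amount. The chosen inputs keep their patterns, and all their pre-activations become nonzero. After a further perturbation we may assume that $y$ is generic.

Apply~\eqref{pajor} in each of the $\Phi(n)$ cells. By genericity, no $d+1$ coordinates of $y$ vanish together in a cell, and any common zero of $d$ coordinates in a cell is regular. By Theorem~2, each $I$ of size $d$ is counted in at most $\Phi(n)-c_1n^{d-1}$ cells. So the number of patterns is at most
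\begin{equation}\label{two}
\Phi(n)\Phi(m)-c_1n^{d-1}\binom md\ \le\ \Phi(n)\Phi(m)\,e^{-2c/n}
\end{equation}
for some $c=c(d)>0$. Here we used $\Phi(n)\le(d+1)n^d$ and $\Phi(m)\le2^d\binom md$.

\paragraph{Upper bound for all depths.}
Let $N_l$ be the number of patterns of the first $l$ layers, with $N_0=1$. Once the pattern of the first $l-1$ layers is fixed, their outputs are affine in the input. The one-layer bound and~\eqref{two} therefore give
\[
N_l\le N_{l-1}\Phi(n_l),\qquad
N_{l+1}\le N_{l-1}\Phi(n_l)\Phi(n_{l+1})e^{-2c/n_l}.
\]
Bound $N_L$ by using the second inequality for all odd $l<L$ and the first for any remaining layer. Do the same with even $l<L$. The geometric mean of the two estimates is the stated bound. \qed

\subsection*{A.2 Proof of Lemma 1: Planar Vacancy Lemma}

\paragraph{Notation.}
Number the $2m$ unbounded edges (\emph{rays}) cyclically, and number the lines so that rays $i$ and $i+m$ lie on $H_i$. Let $C_i$ be the unbounded cell between rays $i$ and $i+1$. The cells $C_i$ and $C_{i+m}$ have opposite sign vectors. Let $D_i\in\R^2$ be the outward derivative of $g$ along ray $i$.

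Genericity gives the following properties:
\begin{itemize}
\item the linear parts of $A$, and of $g$ on each cell, are invertible;
\item the $3m$ vectors $v_1,\dots,v_m,D_1,\dots,D_{2m}$ are pairwise independent;
\item the derivative of $g$ along any edge of $H_i$ is independent of $v_i$.
\end{itemize}
For fixed lines, each of these is the nonvanishing of a nonzero polynomial in $A$ and the $v_i$.

Write $f=\phi\circ g$ for a nonzero form $\phi$. Since $f$ is nonconstant on each cell, a cell containing a zero of $f$ still contains one after a small change of $\phi$. It therefore suffices to treat forms $\phi$ that annihilate no $v_i$ and no edge derivative. For these put
\[
\eta_i=\eta_{i+m}=\sgn\phi(v_i),\qquad
\sigma_i=\sgn\phi(D_i),\qquad
\Delta=\sum_{i=1}^m\eta_i .
\]
Let $N$ be the number of $i$ modulo $2m$ with $\sigma_i\ne\sigma_{i+1}$, and define
\begin{equation}\label{bdef}
b=-\frac12\sum_{i=1}^{2m}\eta_i\sigma_i-\frac N2
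=-\frac12\sum_{i=1}^{2m}\eta_i\sigma_i+\frac14\sum_{i=1}^{2m}\sigma_i\sigma_{i+1}-\frac m2 .
\end{equation}

\paragraph{Step 1: an Euler-type identity.}
At the vertex $H_i\cap H_j$, let $t_{ij}$ be the average of the signs of the two outgoing slopes of $f$ along $H_j$. The sum of these slopes is a positive multiple of $\phi(v_i)$. So $t_{ij}=\eta_i$, unless $f$ is monotone along $H_j$ at this vertex, in which case $t_{ij}=0$. Set
\[
S=\sum_{i<j}(\eta_i-t_{ij})(\eta_j-t_{ji}).
\]

A vertex $P$ contributes $\pm1$ to $S$ if $f$ is monotone along both of its lines, and $0$ otherwise. In the first case, $f>f(P)$ on the cell between the two increasing edges, and $f<f(P)$ on the opposite cell. One of these two cells has no zero of $f$ and has $P$ as the unique minimizer of $|f|$ on its closure. Different vertices give different cells, so $|S|\le B(f)$.

We now evaluate $S$. Each bounded edge of $H_j$ contributes opposite signs at its two ends, so
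\begin{equation}\label{line}
\sum_{i\ne j}t_{ij}=\tfrac12(\sigma_j+\sigma_{j+m}).
\end{equation}
Next, $4t_{ij}t_{ji}$ is a sum over the four cell corners at $H_i\cap H_j$. A corner counts $+1$ if it is an extremum of $f$ on its closed cell, and $-1$ otherwise. There are $4\binom m2$ corners in all. Each of the $\binom{m-1}2$ bounded cells has two extremal corners. The cell $C_i$ has one if $\sigma_i=\sigma_{i+1}$, and none otherwise. Hence
\[
4\sum_{i<j}t_{ij}t_{ji}=4\binom{m-1}2+2(2m-N)-4\binom m2=4-2N .
\]
Finally, $\sum_{i<j}\eta_i\eta_j=(\Delta^2-m)/2$. Expanding the product gives $S=(\Delta^2-m)/2+1+b$, and therefore
\begin{equation}\label{euler}
B(f)\ \ge\ \frac{m-\Delta^2}2-1-b .
\end{equation}

\paragraph{Step 2: a form with $b\le1+W$.}
Put $z_{i+m}=-z_i$, and choose the signs of the $z_i$ so that $z_i>0$ on $C_i,\dots,C_{i+m-1}$. This does not change $g$ or $A$. Let $x_*$ be the zero of $A$. Since $z_{m+1}=-z_1$, some index $p$ has $z_p(x_*)z_{p+1}(x_*)\le0$. So a nontrivial nonnegative combination $\alpha$ of $z_p$ and $z_{p+1}$ vanishes at $x_*$. As $A$ is invertible, $\alpha=\phi_*\circ A$ for a nonzero linear form $\phi_*$.

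On every unbounded cell other than $C_p$ and $C_{p+m}$, the functions $z_p$ and $z_{p+1}$ have the same sign. Thus $\alpha$ has opposite strict signs on $C_i$ and $C_{i+m}$ whenever $i\not\equiv p\pmod m$.

Take such a pair with both cells occupied, and let $x^+\in C_i$ and $x^-\in C_{i+m}$ be zeros of $g$. There is an affine function $\mu$ with $\phi_*\circ g=\alpha+\mu$ on $C_i$ and $\phi_*\circ g=\alpha-\mu$ on $C_{i+m}$. In particular $\mu(x^+)=-\alpha(x^+)$ and $\mu(x^-)=\alpha(x^-)$.

The vector $x^+-x^-$ lies in the recession cone of $C_i$, and its negative lies in that of $C_{i+m}$. The derivatives of $\phi_*\circ g$ in these directions, on the respective cells, are
\[
(\alpha+\mu)(x^+)-(\alpha+\mu)(x^-)=-2\alpha(x^-),\qquad
(\alpha-\mu)(x^-)-(\alpha-\mu)(x^+)=-2\alpha(x^+).
\]
They have opposite signs. Hence $\phi_*$ takes both strict signs on $\{D_i,D_{i+1},D_{i+m},D_{i+m+1}\}$. This persists when we perturb $\phi_*$ so that all $\eta_i$ and $\sigma_i$ are nonzero.

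Write $b=\sum_{i=1}^{2m}b_i$, where
\[
b_i=-\tfrac14(\eta_i\sigma_i+\eta_{i+1}\sigma_{i+1})-\tfrac12\mathbf 1[\sigma_i\ne\sigma_{i+1}].
\]
If $\eta_i\ne\eta_{i+1}$, then $b_i\le0$. If $\eta_i=\eta_{i+1}$, then $b_i=\frac12$ when $\sigma_i=\sigma_{i+1}=-\eta_i$, and $b_i=-\frac12$ otherwise. So $b_i+b_{i+m}\le1$ always, and $b_i+b_{i+m}\le0$ unless the four signs $\sigma_i,\sigma_{i+1},\sigma_{i+m},\sigma_{i+m+1}$ agree. At $\phi_*$ they agree for at most $1+W$ pairs, so $b\le1+W$ there. The same holds at $-\phi_*$.

\paragraph{Step 3: rotating the form.}
Rotate one of $\pm\phi_*$ to the direction of $\phi$, through an angle less than $\pi$. Each of the vectors $v_i,D_i$ is annihilated at most once, and no two at the same time. We track
\[
\beta=b+\tfrac12\min(\Delta^2,4),
\]
and write $f$ for the composition of the current form with $g$.

Suppose that $\sigma_i$ flips. By~\eqref{bdef}, its coefficient in $b$ is $\frac14(\sigma_{i-1}+\sigma_{i+1}-2\eta_i)$, so $\beta$ changes by at most $2$. At the moment of the flip, $f$ equals a constant $\kappa$ along ray $i$. On the two adjacent cells $f=\kappa+\theta_\pm|z_i|$, where $\theta_\pm\ne0$ and $\theta_++\theta_-$ has sign $\eta_i$. If both cells are occupied, then both $\theta_\pm$ have the sign of $-\kappa$, which must be $\eta_i$. Since $|z_i|$ increases along rays $i\pm1$, we get $\sigma_{i\pm1}=\eta_i$, and $\beta$ does not change. At most $2W$ rays border a vacant cell, so these flips change $\beta$ by at most $4W$ in total.

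Suppose that $\eta_j$ flips. Then $\beta$ changes by at most $4$. If $H_j$ is clean, then at the moment of the flip $f$ is nonconstant and has a zero on every open edge of $H_j$. So $f$ is monotone along $H_j$ at no vertex, and~\eqref{line} gives
\[
s:=\sum_{i\ne j}\eta_i=\tfrac12(\sigma_j+\sigma_{j+m}).
\]
Hence $|\Delta|=|s+\eta_j|\le2$ just before and just after the flip. The term $s\eta_j$ in $\Delta^2/2$ cancels the term $-s\eta_j$ in $b$, so $\beta$ does not change. These flips therefore change $\beta$ by at most $4U$ in total.

We started with $\beta\le3+W$, so at $\phi$ we have $b\le\beta\le3+5W+4U$. Since $H_k$ is clean and $\phi$ is close to $\phi_0$, the last paragraph also gives $\Delta^2\le4$. Substituting in~\eqref{euler} proves the lemma. \qed

\subsection*{A.3 Proof of Lemma 2: Descent from Faces to Cells}

The case $r=0$ is trivial, so let $r\ge1$. For a sign $s=\pm1$ and $y\in\R^r$, define the linear form
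\[
\phi_y(u)=\langle y,\bar u\rangle+s\,u_{r+1}\qquad(u\in\R^{r+1}).
\]
For $|J|=r$ there is a unique $y_J$ with $\ker\phi_{y_J}=\spn(v_J)$. Changing $s$ negates $\phi_{y_J}$. If $F$ is vacant and $J(F)=J$, then $\phi_{y_J}\circ g>0$ on $F$ for one of the two values of $s$.

Fix $s$. Let $\mathcal F$ be the set of faces $F$ such that $J=J(F)$ has size $r$, $o\in\inter\cone(\bar v_J)$, and $\phi_{y_J}\circ g>0$ on $F$. It suffices to prove $|\mathcal F|\le d^rB(g)$. Choose $q=\rho o$ with $\rho$ so large that
\begin{equation}\label{far}
q-y_J\in\inter\cone(\bar v_J)\quad\text{whenever}\quad o\in\inter\cone(\bar v_J).
\end{equation}

\paragraph{Admissible faces.}
Homogenize $A$ and the $z_i$ with an extra variable $\tau$, obtaining $\hat g$ and $\hat z_i$ on $\R^{d+1}$. Let $\hat F$ be the closed cone over $F\times\{1\}$. It is finitely generated, by the vertices and unbounded edge directions of $\overline F$, and $\hat g$ is linear on it. For any face $F$ and $j\in J(F)$, define the closed convex sets
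\begin{align*}
K_F&=\{y:\ \phi_y\circ\hat g\ge0\text{ on }\hat F\},\\
K_F^0&=\{y\in K_F:\ \phi_y(v_i)=0\text{ for all }i\in J(F)\},\\
K_F^j&=\{y\in K_F:\ \phi_y(v_j)\ge0,\ \ \phi_y(v_i)=0\text{ for all }i\in J(F)\setminus\{j\}\}.
\end{align*}
Call $F$ \emph{admissible} if $K_F^0\ne\emptyset$ and $\dist(q,K_F^j)<\dist(q,K_F^0)$ for every $j\in J(F)$.

An admissible cell is vacant, because some $\phi_y\circ g$ is nonnegative on it and, by genericity, nonconstant.

Every $F\in\mathcal F$ is admissible. To see this, put $J=J(F)$, so that $K_F^0=\{y_J\}$. By genericity of $A$, the function $\phi_{y_J}\circ\hat g$ is nonzero on every generator of $\hat F$, so $y_J\in\inter K_F$. Move $y_J$ slightly so that $\phi_y(v_j)$ increases and $\phi_y(v_i)$ stays zero for the other $i\in J$. By~\eqref{far}, this decreases the distance to $q$.

It remains to map the admissible faces with $|J(F)|=k\ge1$ to the admissible faces with $|J(F)|=k-1$, at most $d$-to-one.

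\paragraph{Choice of the hyperplane and the side.}
Let $F$ be admissible. For $i\in J(F)$, let $y^i$ be the point of $K_F^i$ nearest to $q$. Admissibility gives $\phi_{y^i}(v_i)>0$, so these points are distinct. Choose $j\in J(F)$ for which $|y^j-q|$ is \emph{largest}, and put $y=y^j$. Define
\[
\mu=\min_{\overline F}\phi_y\circ g\ \ge0,\qquad \psi=\phi_y\circ\hat g-\mu\tau .
\]
Then $\psi\ge0$ on $\hat F$.

Let $F^\pm$ be the sides of $F$ at $j$. On the convex cone $\hat F^+\cup\hat F^-$, the function $\psi$ is a linear function plus $\phi_y(v_j)|\hat z_j|$, with $\phi_y(v_j)>0$. Suppose that both $\hat F^+\setminus\hat F$ and $\hat F^-\setminus\hat F$ contained a point with $\psi\le0$. The segment joining these points would meet $\hat F$ at a point with $\psi<0$, which is impossible. So we can choose a side $F'$ with
\begin{equation}\label{side}
\psi>0\quad\text{on }\hat F'\setminus\hat F .
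\end{equation}

\paragraph{The face $F'$ is admissible.}
By~\eqref{side}, $\phi_y\circ\hat g$ is strictly positive on the generators of $\hat F'$ outside $\hat F$. Hence $K_{F'}$ and $K_F$ coincide near $y$. Since $\phi_y(v_j)>0$, the sets $K_{F'}^0$ and $K_F^j$ also coincide near $y$. By convexity, $y$ is the point of $K_{F'}^0$ nearest to $q$.

Let $i\in J(F')=J(F)\setminus\{j\}$. For small $\theta>0$ the point $y+\theta(y^i-y)$ lies in $K_F$ and is close to $y$, so it lies in $K_{F'}^i$. It is strictly closer to $q$ than $y$ is, because $y^i\ne y$ and $|y^i-q|\le|y-q|$. Thus $F'$ is admissible.

\paragraph{The map $F\mapsto F'$ is at most $d$-to-one.}
The face $F'$ determines $y$, as the point of $K_{F'}^0$ nearest to $q$. It therefore determines the set of minimizers of $\phi_y\circ g$ on $\overline{F'}$. By~\eqref{side}, this set is nonempty and contained in $H_j$. No point lies on more than $d$ hyperplanes, so there are at most $d$ possibilities for $j$. Finally, $F'$ and $j$ determine $F$. \qed

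\subsection*{A.4 Proof of Lemma 3: Cone Selection}

The second selection lemma (\cite{abfk}, see also \cite[Section~9.2]{matousek}) gives the following. For $r\ge1$ and $\alpha\in(0,1]$ there is $\beta>0$ such that, for any $N$ points in general position in $\R^r$ and any family of at least $\alpha\binom N{r+1}$ closed $r$-simplices spanned by them, some point lies in at least $\beta\binom N{r+1}$ members of the family.

For each integer $t\ge1$, add to the $y_i$ a set $P_t$ of $n$ points within distance $1/t$ of the origin, keeping general position. Consider the simplices $\operatorname{conv}(p,y_J)$ with $p\in P_t$ and $J\in\mathcal J$. Some point $q_t$ lies in at least $3\varepsilon'n^{r+1}$ of them, where $\varepsilon'>0$ depends only on $r$ and $\varepsilon$. At most $n^r$ of these simplices have $p=q_t$. So for large $n$ there is $p_t\in P_t\setminus\{q_t\}$ such that
\[
q_t-p_t\in\cone(y_j-p_t:\ j\in J)
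\]
for at least $2\varepsilon'n^r$ sets $J\in\mathcal J$.

Pass to a subsequence of $t$ along which this family of sets is constant and the direction of $q_t-p_t$ converges to a unit vector $o$. Each $y_J$ is a basis, so $o\in\cone(y_J)$ for all these $J$.

If $o$ is on the boundary of $\cone(y_J)$, then $o\in\spn(y_T)$ for some $T\subset J$ of size $r-1$. This is impossible for $r=1$. For $r\ge2$, any $r$ pairwise disjoint sets $T$ span hyperplanes that meet only in $0$, by algebraic independence. Taking a maximal disjoint family, we see that every such $T$ meets a fixed set of at most $(r-1)^2$ indices. So only $O(n^{r-1})$ sets $J$ are lost. \qed

\subsection*{A.5 Proof of Theorem 2: Every Wide Layer Wastes Cells}

Suppose that the theorem fails. Regular zeros persist under perturbation and lie in distinct cells. So along a sequence $n\to\infty$ there are generic layer maps $g:\R^d\to\R^d$ with
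\begin{equation}\label{few}
B(g)=o(n^{d-1}).
\end{equation}

\paragraph{Step 1: all but $o(n^{d-1})$ lines are clean.}
Suppose that $\varepsilon n^{d-1}$ sets $T$ of size $d-1$ have $B_T(g)\ge1$. Apply Lemma~3 to these sets and the vectors $\bar v_i$, and then Lemma~2, both with $r=d-1$. This gives $2d^{d-1}B(g)\ge\varepsilon'n^{d-1}$, contradicting~\eqref{few} for large $n$.

\paragraph{Step 2: only $o(n^{d-1})$ rays lie in the closure of a vacant cell.}
Here a ray is an unbounded one-dimensional face. By genericity, $x_d$ is nonconstant on each line $H_T$. By symmetry it suffices to count the rays on which $x_d\to+\infty$, and there is one on each line.

Suppose that for $\varepsilon n^{d-1}$ sets $T$ this ray lies in the closure of a vacant cell $C_T$. By averaging, some $s\in\{\pm1\}^n$ agrees on $T$ with the sign vector of $C_T$ for at least a fraction $2^{1-d}$ of these sets. Let $y_i\in\R^{d-1}$ consist of the first $d-1$ coordinates of $s_i\nabla z_i$. Lemma~3 gives a vector $o$ lying in $\inter\cone(y_T)$ for $\Omega(n^{d-1})$ of the agreeing sets.

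Take a hyperplane $\Pi=\{x_d=\rho\}$ above all vertices. For each selected $T$, the point $H_T\cap\Pi$ is the unique minimizer of $\sum_{i<d}o_ix_i$ on $\overline{C_T}\cap\Pi$. These points are distinct, so the cells $C_T$ are distinct. This contradicts~\eqref{few}.

\paragraph{Step 3: restriction to planes.}
For $|J|=d-2$, let $g_J:H_J\to\R^d/\spn(v_J)$ be the map induced by $g$. It is a planar layer map of width $m=n-d+2$. In coordinates obtained by elimination, its coefficients are the image of those of $A$ and $(z_i,v_i)_{i\notin J}$ under a surjective linear map with entries rational in $(z_j,v_j)_{j\in J}$. So $g_J$ is generic. Its faces are the faces of $g$ in $H_J$, and a face is vacant for $g_J$ exactly when it is vacant for $g$. Let $U_J$ and $W_J$ be the quantities of Lemma~1 for $g_J$.

If both sides of a face $F$ at $j$ are occupied, then so is $F$. Indeed, $g$ is affine modulo $v_j$ on the segment joining the two witnesses, and this segment meets $F$. By induction, every vacant face lies in the closure of a vacant cell.

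Each line lies in $d-1$ planes $H_J$. Each unbounded two-dimensional face has a ray in its closure, and each ray borders $2(d-1)$ such faces. Steps~1 and~2 therefore give
\[
\sum_{|J|=d-2}(U_J+W_J)=o(n^{d-1}).
\]
Consequently all but $o(n^{d-1})$ pairs $(J,k)$ with $k\notin J$ satisfy
\begin{equation}\label{goodpair}
H_{J\cup\{k\}}\text{ is clean}\qquad\text{and}\qquad \frac m2-6-4U_J-5W_J\ge\frac n4 .
\end{equation}
Fix $k$ for which the family $\mathcal J$ of sets $J$ satisfying~\eqref{goodpair} has size at least $\frac12\binom n{d-2}$.

\paragraph{Step 4: the contradiction.}
Let $\pi_0:\R^d\to\R^{d-1}$ be linear with kernel $\R v_k$. Choose $\pi$ close to $\pi_0$, with entries algebraically independent over the coefficients of $g$. Then $\pi\circ g$ is generic, and $B(\pi\circ g)\le B(g)$.

For $J\in\mathcal J$, the form $\phi_J(u)=\det(\pi v_J,\pi u)$ is defined on $\R^d/\spn(v_J)$. As $\pi\to\pi_0$ it tends to a nonzero form that annihilates $v_k$. If $\pi$ is close enough to $\pi_0$, Lemma~1 gives
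\[
B_J(\pi\circ g)=B(\phi_J\circ g_J)\ge n/4\qquad\text{for all }J\in\mathcal J .
\]
For $d=2$ this already contradicts~\eqref{few}. For $d\ge3$, apply Lemmas~3 and~2 to $\mathcal J$ and $\pi\circ g$, with $r=d-2$. They give
\[
2d^{d-2}B(g)\ \ge\ \varepsilon'n^{d-2}\cdot\frac n4,
\]
which again contradicts~\eqref{few}. \qed

\subsection*{A.6 Proof of Theorem 3: A Layer with Optimal Order of Waste}

Let $K=\lfloor n/4\rfloor$. We use $4K$ neurons. Any remaining neurons duplicate one of these and have output weight zero.

\paragraph{Step 1: roots as coordinates.}
For $x\in\R^d$, let $p_x(t)=t^d+x_1t^{d-1}+\dots+x_d$, and let $P_x$ be the piecewise linear interpolant of $p_x$ at the integers. For fixed $t$, the value $P_x(t)$ is affine in $x$.

Call integers $2\le j_1<\dots<j_d\le K-1$ \emph{separated} if consecutive ones differ by at least $3$. Put $I_j=[j-\frac35,j+\frac25]$. Fix a separated tuple and $r\in\prod_kI_{j_k}$. If the interpolant of a polynomial vanishes at $r_k$, then the polynomial has a root in $[j_k-1,j_k+1]$. These $d$ intervals are disjoint, so no nonzero polynomial of degree less than $d$ has this property for all $k$. The linear system $P_x(r_k)=0$, $1\le k\le d$, therefore has a unique solution $x(r)$, which is continuous in $r$.

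The polynomial $p_{x(r)}$ has one simple root in each of the $d$ intervals and no other roots. The $k$th root equals $r_k$ if $r_k$ is an integer, and otherwise lies in the same open unit interval as $r_k$. Hence $P_{x(r)}$ vanishes exactly at the $r_k$ and changes sign there. Its slope is nonzero on each closed unit interval containing an $r_k$.

When no $r_k$ is an integer, put $\mu_k=|P_{x(r)}'(r_k)|$. Splitting each $I_{j_k}$ at $j_k$ and using compactness, we see that the $\mu_k$ are bounded above and bounded away from zero. So there is $\Lambda=\Lambda(d,K)\ge1$ such that $\mu_k\le\Lambda\mu_l$ for all $k,l$, all separated tuples and all such $r$.

\paragraph{Step 2: the network.}
Let $h(j)$ be the exponent of $2$ in $j$. Define scales $\delta_0<\delta_1<\dots$ from the top down by
\[
\delta_{\lfloor\log_2K\rfloor}=\frac1K,\qquad \delta_{h-1}=\frac{\delta_h^{4d}}{2d\Lambda}.
\]
Put $u_0=0$ and $u_j=u_{j-1}+\delta_{h(j)}^2$ for $1\le j\le K$, so that all $u_j\in[0,1]$. Let $w_j=(1,u_j,\dots,u_j^{d-1})$ for $0<j<K$, and $w_0=w_K=0$.

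Let $\gamma:\R\to\R^d$ be the continuous piecewise linear curve that vanishes outside $[\frac15,K-\frac15]$ and has the following knots and values, for $1\le j\le K$:
\[
\begin{array}{c|cccc}
t & j-\frac45 & j-\frac35 & j-\frac25 & j-\frac15\\[2pt]\hline
\gamma(t) & w_{j-1}/\delta_0 & -w_{j-1}/\delta_{h(j)} & w_j/\delta_{h(j)} & -w_j/\delta_0
\end{array}
\]
Then $\gamma$ vanishes at every integer. Let $c_t$ be the jump of $\gamma'$ at the knot $t$, and define
\[
g(x)=\sum_{\text{knots }t}c_t\,\relu(P_x(t)).
\]

Integrating by parts twice, $g(x)$ equals the sum, over the breakpoints of $\relu\circ P_x$, of the jump in slope times the value of $\gamma$. The integer breakpoints contribute nothing. So when no $r_k$ is an integer,
\begin{equation}\label{roots}
g(x(r))=\sum_{k=1}^d\mu_k\,\gamma(r_k).
\end{equation}

\paragraph{Step 3: each good tuple gives $4^d$ regular zeros.}
For a separated tuple, put $h_k=\max\{h(j_k),h(j_k+1)\}$, and define $H\ge1$ by
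\[
2^H\le\min_k(j_{k+1}-j_k)-1<2^{H+1}.
\]
Call the tuple \emph{good} if at most one $k$ has $h_k\ge H$. Fix a good tuple. A multiple of $2^H$ lies strictly between $j_k$ and $j_{k+1}$, so
\begin{equation}\label{gap}
u_{j_{k+1}-1}-u_{j_k}\ge\delta_H^2 .
\end{equation}

Let $Q_l(u)=\prod_{k\ne l}(u-u_{j_k})/(u_{j_l}-u_{j_k})$, and let $\lambda_l$ be the linear form with $\lambda_l(1,u,\dots,u^{d-1})=Q_l(u)$. The forms $\lambda_1,\dots,\lambda_d$ are the basis dual to $w_{j_1},\dots,w_{j_d}$. By~\eqref{gap},
\[
Q_l(u_{j_l-1})\ge\delta_H^{2d},\qquad
|Q_l(u_{j_k-1})|\le\delta_{h(j_k)}^2\,\delta_H^{-2d}\quad(k\ne l).
\]
At the five knots of $I_j$, the curve $\gamma$ takes the values
\[
-\frac{w_{j-1}}{\delta_{h(j)}},\quad \frac{w_j}{\delta_{h(j)}},\quad -\frac{w_j}{\delta_0},\quad \frac{w_j}{\delta_0},\quad -\frac{w_j}{\delta_{h(j+1)}} .
\]
Therefore:
\begin{itemize}
\item at the knots of $I_{j_l}$, the values of $\lambda_l\circ\gamma$ alternate in sign and have modulus at least $\delta_H^{2d}/\delta_{h_l}$;
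\item on $I_{j_k}$ with $k\ne l$, we have $|\lambda_l\circ\gamma|\le\delta_{h_k}\delta_H^{-2d}$.
\end{itemize}
Since the tuple is good, $\min(h_k,h_l)\le H-1$. So the ratio of the second bound to the first is
\[
\delta_{h_k}\delta_{h_l}\delta_H^{-4d}\le\delta_{H-1}\delta_H^{-4d}=\frac1{2d\Lambda}.
\]

Apply $\lambda_l$ to~\eqref{roots} when $r_l$ is a knot. The $l$th term has modulus at least twice the sum of the moduli of the others. Thus $\lambda_l(g(x(r)))$ has the sign of $\lambda_l(\gamma(r_l))$ and is bounded away from zero. By continuity, this remains true when some of the other $r_k$ are integers.

The knots divide $\prod_kI_{j_k}$ into $4^d$ boxes. The Poincar\'e--Miranda theorem~\cite{miranda} states that a continuous map from a $d$-dimensional box to $\R^d$ has a zero if, for each $l$, its $l$th coordinate has opposite signs on the two facets normal to the $l$th axis. Our inequalities are strict. So in the coordinates $\lambda_l$ the theorem applies to $r\mapsto g(x(r))-y$ for all small $y$, and the zeros are interior. The image of each open box therefore contains a neighborhood of $0$.

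On an open box, the pre-activation at the knot $t$ has the constant sign $(-1)^{\#\{k:\,r_k>t\}}$. So $x(\cdot)$ maps the open box into one cell, and the cell determines the tuple and the box. On this cell $g$ is affine and its image contains a neighborhood of $0$. Hence the cell contains a regular zero.

\paragraph{Step 4: almost all tuples are good.}
All but $O(K^{d-1})$ of the $d$-subsets of $\{1,\dots,K\}$ are separated. Fix $H$, and let $X$ be the set of $j\in\{2,\dots,K-1\}$ such that $2^H$ divides $j$ or $j+1$. Then $|X|\le2K2^{-H}$, and any interval of length $2^{H+2}$ contains $O(1)$ points of $X$.

A separated tuple with parameter $H$ that is not good has a pair of entries in $X$, and a pair of entries at distance at most $2^{H+1}$. The two pairs share two, one or no entries. The numbers of tuples in these three cases are, respectively,
\[
O\bigl(|X|\,K^{d-2}\bigr),\qquad
O\bigl(|X|^2\,2^H K^{d-3}\bigr),\qquad
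O\bigl(|X|^2\,K2^H K^{d-4}\bigr),
\]
where a case that needs more than $d$ entries does not occur. Each count is $O(2^{-H}K^{d-1})$, so the sum over $H$ is $O(K^{d-1})$. The number of regular zeros of $g$ is therefore at least
\[
4^d\left(\binom Kd-O(K^{d-1})\right)=\frac{n^d}{d!}-O(n^{d-1})=\Phi(n)-O(n^{d-1}).
\]
This proves the theorem. \qed

\end{document}
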